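# A Case-Free Proof of the Stationary Point Theorem for the Implicit Lagrangian of Generalized Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yamashita and Fukushima proved that every stationary point of the implicit Lagrangian with parameter $\alpha>1$ solves the generalized nonlinear complementarity problem, provided that the two Jacobians are nonsingular and satisfy certain definiteness and diagonality conditions. We give a short proof of this theorem, which needs no case analysis, projection inequalities or auxiliary gap functions. It rests on splitting two vectors into their positive and negative parts. The same splitting writes the implicit Lagrangian as a sum of nonnegative terms and identifies its zeros, with no assumption on the mappings.

## 1 Introduction

Given mappings $E,F:R^n\to R^n$, the generalized nonlinear complementarity problem asks for a point $x\in R^n$ satisfying

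$$[\text{GNCP}]\qquad E(x)\ge 0,\quad F(x)\ge 0,\quad E(x)^TF(x)=0.$$

The choice $E(x)=x$ gives the ordinary nonlinear complementarity problem (NCP), for which Mangasarian and Solodov [5] introduced the implicit Lagrangian. Yamashita and Fukushima [10] extended this function to GNCP. For a parameter $\alpha>1$, and with the argument $x$ omitted on the right, it reads

$$M_\alpha(x)=E^TF+\frac1{2\alpha}\Big(\|(E-\alpha F)_+\|^2-\|E\|^2+\|(F-\alpha E)_+\|^2-\|F\|^2\Big).\tag{1}$$

Their main result [10, Theorem 2.4] gives conditions on the Jacobians under which all stationary points of $M_\alpha$ solve GNCP. Its proof depends on three lemmas, two of which are verified case by case.

Later work has gone in several directions. Facchinei and Kanzow [1] characterized the stationary points that solve NCP. Problems over cones are treated in [2, 8, 9]. Peng [7] and Yamashita, Taji and Fukushima [11] developed the D-gap function, which extends the implicit Lagrangian to variational inequalities and replaces cases by projection inequalities.

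The aim of this paper is to prove the main theorem of [10] with neither of these tools. We keep the short matrix computation of [10] and replace all three lemmas by a few lines of algebra. Section 2 contains the proof, which uses no result from the literature. It also gives a short proof of [10, Theorem 2.1] on the zeros of $M_\alpha$. Section 3 compares our argument with the earlier ones.

The norm $\|\cdot\|$ is Euclidean, and $\nabla E(x)$ is the Jacobian whose rows are the gradients of the components of $E$. Positive definite and semidefinite matrices need not be symmetric. For $z\in R^n$ we put $z_+=\max\{z,0\}$ and $z_-=\max\{-z,0\}$ componentwise. Thus

$$z=z_+-z_-,\qquad z_\pm\ge0,\qquad z_+^TDz_-=0\ \text{ for every diagonal matrix }D.\tag{2}$$

## 2 Main Results

Fix $\alpha>1$ and a point $x$, and write $E,F$ for $E(x),F(x)$. Define

$$u=E-\alpha F,\qquad v=F-\alpha E,\qquad X=u_--\alpha v_+,\qquad Y=v_--\alpha u_+.$$

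The function $\frac12\|z_+\|^2$ has gradient $z_+$. Hence, if the mappings are differentiable at $x$, with $A=\nabla E(x)$ and $B=\nabla F(x)$, differentiation of (1) gives

$$\alpha\nabla M_\alpha(x)=A^T(u_+-u-\alpha v_+)+B^T(v_+-v-\alpha u_+)=A^TX+B^TY.\tag{3}$$

We need two facts about $X$ and $Y$.

**Lemma 2.1** *(a) $X^TDY\ge0$ for every diagonal matrix $D$ with nonnegative entries.*

*(b) If $X=Y=0$, then $x$ solves GNCP.*

**Proof.** (a) Multiply out. By (2), the two terms with a minus sign vanish, leaving

$$X^TDY=u_-^TDv_-+\alpha^2v_+^TDu_+\ \ge\ 0.\tag{4}$$

(b) We have $u_-=\alpha v_+$ and $v_-=\alpha u_+$, so that

$$E-\alpha F=u_+-\alpha v_+,\qquad F-\alpha E=v_+-\alpha u_+.$$

Since $\alpha^2\ne1$, this linear system for $(E,F)$ has only the evident solution $E=u_+\ge0$, $F=v_+\ge0$. Finally, $\alpha E^TF=u_+^Tu_-=0$. □

We now prove the main theorem. In [10, Theorem 2.4] the hypotheses below are imposed at every point, and $D$ is required to be positive definite. That theorem therefore follows by taking $S=S(x)$ and $T=T(x)$ at each stationary point $x$.

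**Theorem 2.1** *Let $\alpha>1$, and let $E$ and $F$ be differentiable at $x$ with nonsingular Jacobians $A=\nabla E(x)$ and $B=\nabla F(x)$. Suppose that there are $n\times n$ matrices $S$ and $T$ such that*

*(a) $SA^T$ and $TB^T$ are positive semidefinite;*

*(b) at least one of them is positive definite;*

*(c) $D=SB^T+AT^T$ is diagonal with nonnegative entries.*

*If $\nabla M_\alpha(x)=0$, then $x$ solves GNCP.*

**Proof.** By (3), $A^TX=-B^TY$. Together with (c) and Lemma 2.1(a), this gives

$$X^TSA^TX+Y^TTB^TY=-X^TSB^TY-Y^TTA^TX=-X^TDY\le0.$$

Conditions (a) and (b) force $X=0$ or $Y=0$. Since $A^TX=-B^TY$ with $A$ and $B$ nonsingular, both vanish. Lemma 2.1(b) now shows that $x$ solves GNCP. □

The same variables make the nonnegativity of $M_\alpha$ visible. The next theorem recovers [10, Theorem 2.1].

**Theorem 2.2** *For arbitrary mappings $E,F$, any $\alpha>1$ and any $x$,*

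$$2\alpha(\alpha^2-1)M_\alpha(x)=\|X\|^2+\|Y\|^2+2\alpha\big(u_+^Tv_++u_-^Tv_-\big).\tag{5}$$

*Consequently $M_\alpha\ge0$, and $M_\alpha(x)=0$ if and only if $x$ solves GNCP. In particular, if GNCP is solvable, its solutions are exactly the global minimizers of $M_\alpha$.*

**Proof.** The definitions of $u$ and $v$ give

$$\|u\|^2+\|v\|^2+2\alpha u^Tv=(\alpha^2-1)\big(2\alpha E^TF-\|E\|^2-\|F\|^2\big).$$

By (1) and (2), the left side of (5) therefore equals

$$\|u_-\|^2+\|v_-\|^2+\alpha^2\big(\|u_+\|^2+\|v_+\|^2\big)+2\alpha(u_+-u_-)^T(v_+-v_-).$$

This is the right side of (5) multiplied out.

Every term on the right of (5) is nonnegative. If $M_\alpha(x)=0$, then $X=Y=0$, and Lemma 2.1(b) applies. Conversely, at a solution the vectors $E$ and $F$ are nonnegative and have disjoint supports. Thus $u_+=E$, $u_-=\alpha F$, $v_+=F$ and $v_-=\alpha E$, and every term on the right of (5) vanishes. □

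One statement derived from the main theorem in [10] calls for a correction. Corollary 2.3 of that report asserts that stationary points are solutions whenever both Jacobians are symmetric positive definite. Take $\alpha=2$ and

$$E(x)=\begin{bmatrix}1&-1\\-1&2\end{bmatrix}x+\begin{bmatrix}1\\2\end{bmatrix},\qquad F(x)=\begin{bmatrix}2&-1\\-1&1\end{bmatrix}x+\begin{bmatrix}2\\1\end{bmatrix}.$$

Both Jacobians are symmetric positive definite. At $x=0$ we have $X=(3,0)^T$ and $Y=(0,3)^T$, so (3) gives $\nabla M_2(0)=0$. Yet $E(0)^TF(0)=4$. The difficulty is that a product of symmetric positive definite matrices has positive eigenvalues but need not have a positive quadratic form. The main theorem is unaffected.

## 3 Comparison with Earlier Proofs

**Proofs by cases.** The vectors $X$ and $Y$ are those of [10], where they are written as $G-\alpha H$ and $H-\alpha G$ with $G=u_+-E$ and $H=v_+-F$. The inequality in Lemma 2.1(a) is Lemma 2.2 of [10], proved there by examining four sign patterns. A similar four-region computation appears as recently as [4, proof of Theorem 2]. The passage from $X=Y=0$ to a solution goes in [10] through $G=H=0$ and a further case analysis. The matrix computation in our Theorem 2.1 is a rearrangement of the one in [10].

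**Proofs by projection.** The shortest earlier route known to us is that of the D-gap function [7, 11]; its ingredients are collected in [3, Lemma 3.1(c), (d)]. Adapted to Theorem 2.1, it needs three steps besides the gradient formula and the matrix computation.

1. Introduce the projections $y_t=(E-tF)_+$, and eliminate $(F-\alpha E)_+$ to obtain
$$X=\alpha^2(E-y_{1/\alpha})-(E-y_\alpha),\qquad Y=\alpha(y_{1/\alpha}-y_\alpha).$$
2. In each coordinate, write the variational inequality for each of the two projections, test it at the other projection, and add suitable multiples. This gives $X_iY_i\ge0$.
3. Deduce $E=y_\alpha$ from $X=Y=0$, and invoke the fixed point characterization of solutions.

Our proof has no counterpart of step 1, because the form $X=u_--\alpha v_+$ comes directly from differentiating (1). Step 2 becomes the single expansion (4), whose two terms are weighted sums of the slacks in those projection inequalities. Step 3 and the characterization it invokes are replaced by Lemma 2.1(b), where $E=u_+$ and $F=v_+$ are read off from a $2\times2$ system. The projection method has the advantage of applying to variational inequalities over general closed convex sets, which we do not consider.

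The splitting (2) is the orthant case of Moreau's decomposition [6], a standard tool for problems over cones such as those in [2, 8, 9]. We claim no novelty for it or for the sign inequality, and we have not checked every treatment of the cone case for an equivalent of (4). Our contribution is the direct derivation of both theorems from this splitting alone.

## 4 Conclusion

We have reproved the stationary point theorem of Yamashita and Fukushima under its original hypotheses on the Jacobians. Once the gradient of $M_\alpha$ is written in terms of the positive and negative parts of $E-\alpha F$ and $F-\alpha E$, the auxiliary work consists of expanding one product and solving one $2\times2$ linear system. The same variables give the identity (5), which shows that $M_\alpha$ is nonnegative for $\alpha>1$ and vanishes exactly at the solutions of GNCP.
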